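# The Polynomial-Time Rate of Density Estimation for Gaussian Location Mixtures with Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation for mixtures of $k$ Gaussians in $\mathbb R^d$ with identity covariance and means in a ball of fixed radius, with no condition on the separation or the weights. From $n$ samples, the minimax error is $\sqrt{kd/n}$ up to logarithmic factors. For fixed $k$, this rate is known to be attainable in polynomial time. We determine when it can be attained in time polynomial in $k$ as well.

We first prove a computational lower bound. Under the standard hardness conjecture for fourth-order tensor PCA, no polynomial-time estimator has total variation error $k^{3/2-\delta}/\sqrt n$ when $d\ge k$. The bound covers improper estimators and holds at every sufficiently large polynomial sample size.

We then construct a polynomial-time estimator with squared Hellinger error $n^{o(1)}(kd+k^3)/n$. Under the conjecture, the polynomial-time rate for $d\ge k$ is therefore $\sqrt{(kd+k^3)/n}$, and the minimax rate is attainable in polynomial time exactly when $d\gtrsim k^2$, both up to subpolynomial factors.

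**Keywords:** Gaussian mixture models; density estimation; statistical–computational gaps; tensor PCA; subspace methods.

## 1 Introduction

A Gaussian location mixture describes observations drawn from $k$ populations that differ only in their means:

$$
P_\Gamma=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_d),\qquad \Gamma=\sum_{i=1}^k w_i\delta_{\mu_i}. \tag{1}
$$

One may try to recover the labels, the parameters, or the distribution $P_\Gamma$. The first two tasks become ill-conditioned when components overlap. The third, density estimation, does not, and it is the subject of this paper.

Its statistical cost is well understood. Acharya, Jafarpour, Orlitsky and Suresh [1] and Ashtiani et al. [2] showed that $\widetilde\Theta(kd/\varepsilon^2)$ samples are necessary and sufficient for total variation error $\varepsilon$. Their algorithms take time exponential in $k$. For bounded means and fixed $k$, Doss, Wu, Yang and Zhou [13] proved that the minimax Hellinger rate is $\sqrt{d/n}$, and asked whether the optimal rate can be reached in polynomial time. He and Cheng [15] recently answered this for fixed $k$, with a proper estimator.

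A second line of work seeks running time polynomial in $k$. Building on the implicit moment method of Liu and Li [20], Diakonikolas and Kane [10] used $\mathrm{poly}(d,k,1/\varepsilon)$ samples and time for means in a ball of radius $O(\sqrt{\log k})$. Do and Dao [12] removed the restriction on the means. These results give polynomial sample bounds, but not the optimal one.

Known hardness results concern other problems. The lower bounds of [11, 6] use components with an unknown, highly anisotropic covariance. For identity covariance, low-degree lower bounds are known for recovering the labels [14, 7]. These do not constrain an estimator that only has to approximate the distribution.

To our knowledge, it has thus remained open whether the minimax rate for (1) can be attained in time polynomial in $n$, $d$ and $k$, and if not, what rate replaces it. We answer both questions for $d\ge k$.

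### 1.1 Problem Setting

Fix $R\ge1$. Let $\mathcal P_{k,d}$ be the class of mixtures (1) with $w_i\ge0$, $\sum_iw_i=1$ and $\|\mu_i\|\le R$. We observe $n$ independent samples from some $P\in\mathcal P_{k,d}$.

A *polynomial-time estimator* runs in time $\mathrm{poly}(n,d,k)$ and returns a randomized program, called a sampler, that also runs in time $\mathrm{poly}(n,d,k)$. The estimate $\hat P$ is the law of the sampler's output. This includes every efficient estimator that returns a finite mixture. As is customary, we count operations on real numbers, allow Gaussian random draws, and treat eigendecomposition as a polynomial-time operation.

We use the total variation distance $\mathrm{TV}$ and the Hellinger distance $H$, where $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Since $\mathrm{TV}\le H$, we prove our lower bounds for $\mathrm{TV}$ and our algorithmic guarantee for $H$. The risk of an estimator is

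$$
\mathcal R_n(\hat P)=\sup_{P\in\mathcal P_{k,d}}\mathbb E\,\mathrm{TV}(\hat P,P).
$$

### 1.2 Our Contributions

Our first contribution is a reduction from fourth-order tensor PCA to density estimation (Theorem 2.3). It shows that a polynomial-time estimator must pay $k^{3-o(1)}/n$ in squared error, unless tensor PCA can be solved below its conjectured threshold. The hard mixture contains $\Theta(k)$ hidden directions. Another $\Theta(k)$ components, placed much closer to the origin, remove these directions from the second moment while barely changing the fourth. Each direction can then carry squared signal almost $k^2/n$ and remain computationally invisible.

Our second contribution is an estimator with the matching rate (Theorem 3.3). It learns low-dimensional signal subspaces for the moment tensors, and then estimates every term that is linear in the error of these subspaces. Only quadratic terms remain as bias.

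The table summarizes the outcome, up to subpolynomial factors and for large polynomial $n$.

| Dimension | Minimax squared error | Polynomial-time squared error |
|---|---|---|
| $k\le d\le k^2$ | $kd/n$ | $k^3/n$ |
| $d\ge k^2$ | $kd/n$ | $kd/n$ |

Only the lower bound $k^3/n$ is conditional. In particular, the sample complexity $\widetilde O(kd/\varepsilon^2)$ of [2] cannot be achieved in polynomial time for identity-covariance mixtures, under the same conjecture.

### 1.3 Paper Organization and Notations

Section 2 gives the minimax benchmark and the computational lower bound. Section 3 develops the estimator and derives the threshold. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

We write $\iota=\sqrt{-1}$, $\Phi$ for the standard Gaussian law, and $\|\cdot\|_\Phi$ for the norm of $L^2(\Phi)$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\langle\cdot,\cdot\rangle$ is the bilinear pairing. The operator norm is $\|\cdot\|_{\rm op}$, and $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. The moment tensors and Hermite tensors are

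$$
M_\ell=\sum_iw_i\mu_i^{\otimes\ell},\qquad \mathrm{He}_\ell(x)=\mathbb E_{Z\sim\Phi}(x+\iota Z)^{\otimes \ell}.
$$

Constants $c,C>0$ may depend on $R$ and may change from line to line.

## 2 Lower Bounds and Sample Complexity

We first record the rate available with unlimited computation. We then show that efficient estimators fall short of it when $d\ll k^2$.

### 2.1 A Minimax Benchmark

The following bounds use standard arguments. We include a proof because we need the dependence on $k$ for bounded means.

**Proposition 2.1.** *For all sufficiently large $k$, all $d\ge k$ and all $n\ge k^2d$,*

$$
\frac{c}{\log n}\sqrt{\frac{kd}{n}}\le\inf_{\hat P}\mathcal R_n(\hat P)\le C\sqrt{\frac{kd\log n}{n}},
$$

*where the infimum is over all estimators, efficient or not.*

### 2.2 A Computational Lower Bound via Tensor PCA

In fourth-order tensor PCA [22], one observes $Y\in(\mathbb R^m)^{\otimes4}$ and tests

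$$
\mathsf H_0:\ Y=Z\qquad\text{against}\qquad \mathsf H_1:\ Y=\lambda u^{\otimes4}+Z .
$$

Here $Z$ has independent $\mathcal N(0,1)$ entries and $u$ is uniform on the unit sphere. Everything below also holds for $u$ uniform on $\{\pm m^{-1/2}\}^m$. Detection is statistically possible for $\lambda\gg\sqrt m$, but the known efficient tests need $\lambda\gtrsim m$.

**Assumption 2.2 (Tensor PCA conjecture).** *For every fixed $\gamma>0$, when $\lambda=m^{1-\gamma}$, no randomized polynomial-time test has both error probabilities tending to zero.*

The conjecture is supported by sum-of-squares and low-degree lower bounds [16, 19]. Closely related versions follow from hypergraphic planted clique conjectures [4].

**Theorem 2.3 (Computational lower bound).** *Suppose that Assumption 2.2 holds. Fix $\delta\in(0,1)$, and let $d=d(k)\ge k$ and $n=n(k)\ge k^{21}$ be polynomially bounded and computable in time $\mathrm{poly}(k)$. Then no polynomial-time estimator satisfies*

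$$
\mathcal R_n(\hat P)\le \frac{k^{3/2-\delta}}{\sqrt n}\qquad\text{for all sufficiently large }k. \tag{2}
$$

**Remark.** For a fixed planted signal, a computational gap typically disappears once $n$ passes a threshold. Here the hard mixtures are rescaled with $n$, so the gap persists at every larger polynomial sample size.

### 2.3 The Reduction

Throughout this subsection, $m\to\infty$, $n\ge m^{21}$ is polynomially bounded in $m$, and $0<\lambda\le m$. Let $\mathcal S$ be the space of symmetric fourth-order tensors over $\mathbb R^m$, and put

$$
h(x)=\frac{\mathrm{He}_4(x)}{\sqrt{24}},\qquad \psi(x)=h(x)\,\mathbf 1\{\|x\|^2\le4m\},\qquad K=9m^2 .
$$

Under $\Phi$, the vector $h$ is centered and has identity covariance on $\mathcal S$. For $\theta\in\mathcal S$, define the law $Q_\theta$ by

$$
Q_\theta(dx)\ \propto\ e^{\langle\theta,\psi(x)\rangle}\,\Phi(dx).
$$

The first step turns one noisy tensor into $n$ nearly independent samples. It is an efficient form of Le Cam's equivalence between sampling and Gaussian shift experiments, and is proved by Lindeberg's replacement method.

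**Lemma 2.4 (From a tensor to samples).** *There is a polynomial-time randomized map that does not depend on $\theta$ and has the following property. If $\|\theta\|\le K/\sqrt n$ and the input has law $\mathcal N(2\sqrt n\,\theta,2I_{\mathcal S})$, then the output is within $O(K^5/\sqrt n)=o(1)$ of $Q_\theta^{\otimes n}$ in total variation.*

The second step relates these samples to a mixture. Given unit vectors $u_1,\dots,u_m\in\mathbb R^m$, set

$$
T=\sum_{i=1}^mu_i^{\otimes4},\qquad \theta=\frac{\lambda T}{2\sqrt n}. \tag{3}
$$

Define $\rho,\omega>0$ and $a_1,\dots,a_m\in\mathbb R^m$ by

$$
\omega=\frac{\rho^2}{m^3},\qquad \frac{\omega\rho^4}{\sqrt{24}}=\frac{\lambda}{4\sqrt n},\qquad
a_j=\sqrt{\frac{m\omega\rho^2}{1-m\omega}}\,\Big(mI-\sum_iu_iu_i^{\mathrm T}\Big)^{1/2}e_j .
$$

Let $P_u$ be the $4m$-component mixture with mixing distribution

$$
\frac\omega2\sum_{i=1}^m(\delta_{\rho u_i}+\delta_{-\rho u_i})+\frac{1-m\omega}{2m}\sum_{j=1}^m(\delta_{a_j}+\delta_{-a_j}). \tag{4}
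$$

The odd moments of (4) vanish and its second moment is $m\omega\rho^2I$. Thus its first three moments carry no information about the $u_i$. Hiding directions behind matched moments is familiar from [11] and from independent component analysis [3]. Here it has to be done with only $O(m)$ identity-covariance components.

Let $P_0$ be the uniform mixture with the $2m$ means $\pm\sqrt{2m^2\omega\rho^2}\,e_j$. It does not depend on the $u_i$.

**Lemma 2.5 (Realization as a mixture).** *Uniformly in $u_1,\dots,u_m$, all means of $P_u$ have norm $o(1)$, and*

$$
H^2\big(P_u,\tfrac12Q_\theta+\tfrac12P_0\big)=o(1/n),\qquad
\Big\|\mathbb E_{P_u}h-\frac{\lambda T}{4\sqrt n}\Big\|=o(n^{-1/2}).
$$

The third step recovers the fourth moment from an arbitrary sampler that is close in total variation. We use reweighting under moment constraints, as in robust mean estimation [9, 18].

**Lemma 2.6 (From a sampler to a tensor).** *Fix an integer $t\ge1$ and let $\varepsilon\in(0,1/4)$. Let $P$ be a Gaussian location mixture on $\mathbb R^m$ with means in the unit ball. Given a sampler for $\hat P$ with $\mathrm{TV}(\hat P,P)\le\varepsilon$, one can compute $\hat h\in\mathcal S$ using $\mathrm{poly}(m,1/\varepsilon)$ operations and draws so that, with probability $1-O(1/m)$,*

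$$
\|\hat h-\mathbb E_Ph\|\le C_t\,\varepsilon^{1-1/(2t)} .
$$

Algorithm 1 combines the three steps. It hides the unknown spike among $m-1$ artificial ones. An accurate estimator must capture most of the spikes, and by symmetry it captures the unknown one. This is then checked against an independent copy of the input, produced by Gaussian cloning [5].

> **Algorithm 1: Tensor PCA from density estimation**
>
> **Input:** a tensor $Y$ and a density estimator for $\mathcal P_{4m,d}$.
>
> 1. Draw a standard Gaussian $Z'\in\mathcal S$, and draw $u_2,\dots,u_m$ independently from the prior of $u$.
> 2. Set $W=\mathrm{Sym}\,Y+Z'+\lambda\sum_{i\ge2}u_i^{\otimes4}$ and $Y'=\mathrm{Sym}\,Y-Z'$.
> 3. Apply Lemma 2.4 to $W$. Replace each of the $n$ points, independently with probability $1/2$, by a draw from $P_0$.
> 4. Append $d-m$ standard Gaussian coordinates to each point and run the estimator.
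> 5. Apply Lemma 2.6 to the first $m$ coordinates of the returned sampler. Set $\hat T=4\sqrt n\,\hat h/\lambda$, or $\hat T=0$ if that procedure fails.
>
> **Output:** $\mathsf H_1$ if $\langle Y',\hat T\rangle>\lambda\|\hat T\|/(8\sqrt m)$, and $\mathsf H_0$ otherwise.

## 3 Density Estimation in Polynomial Time

We now show that the lower bounds are attained. The density of $P$ relative to $\Phi$ is

$$
f(x)=\sum_{\ell\ge0}\frac{\langle M_\ell,\mathrm{He}_\ell(x)\rangle}{\ell!}. \tag{5}
$$

Let $L\ge1$ be the smallest integer with $\sum_{\ell>L}R^{2\ell}/\ell!\le1/n$. Then $L\le C\log n/\log\log n$, and it suffices to estimate $M_1,\dots,M_L$. These tensors are too large to store, so we represent them implicitly.

Split the sample into $L+1$ groups of size $n_0=\lfloor n/(L+1)\rfloor$. Put

$$
r=\min\{k,d\},\qquad \tau=\frac{(kd+k^2r)\log^4n}{n_0}.
$$

In Sections 3.1 and 3.2 we assume $n\ge16$ and $n_0\ge kd+k^2r$. If the latter fails, our final bound is trivial.

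### 3.1 Compensated Samples and Signal Subspaces

Replace each observation $X$ by $\xi=X+\iota Z$, with an independent $Z\sim\Phi$. The imaginary noise cancels the real noise in expectation, so $\mathbb E\,\xi^{\otimes\ell}=M_\ell$ (Lemma B.2).

We construct subspaces $V_j\subset W_j\subset(\mathbb R^d)^{\otimes j}$ by the recursive projection method of [20, 10]. Set

$$
V_0=\mathbb R,\qquad W_1=\mathbb R^d,\qquad W_j=V_{j-1}\otimes V_1\quad(j\ge2).
$$

Let $y$ be the projection of $\xi^{\otimes j}$ onto $W_j$, applied to the real and imaginary parts. Let $\hat A_j$ be the average of $\mathrm{Re}(yy^{\mathrm T})$ over group $j$. Its expectation, given the earlier groups, is positive semidefinite of rank at most $k$.

Define $V_j$ as the span of the eigenvectors of $\hat A_j$ with the $\min\{k,\dim W_j\}$ largest eigenvalues. Let $\Pi_j$ and $\Delta_j$ be the orthogonal projectors onto $V_j$ and $W_j\cap V_j^\perp$, respectively.

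**Proposition 3.1 (Subspace error).** *For $1\le j\le L$, the residuals $b_{i,j}=\Delta_j\mu_i^{\otimes j}$ satisfy*

$$
\mathbb E\,\Big\|\sum_iw_i\,b_{i,j}b_{i,j}^{\mathrm T}\Big\|^2\le C^j(j!)^2\,\tau .
$$

### 3.2 A First-Order Correction

There is no eigengap, so Proposition 3.1 controls the residuals only at the scale $\tau^{1/4}$. The same exponent $1/4$ appears in [10, Proposition 1.8]. To reach $\tau^{1/2}$, we also estimate the terms that contain exactly one residual. Define

$$
\mathcal L_\ell=\Pi_\ell+\ell\,\Delta_1\otimes\Pi_{\ell-1}+\sum_{j=2}^{\ell}\Delta_j\otimes\Pi_{\ell-j}. \tag{6}
$$

This operator is modeled on the tangent-space projector for tensor trains [21]. Its second term has rank at most $kd$, and each later term has rank at most $k^2r$. These ranks give the two terms of the rate.

Let $\hat M_\ell$ be the average of $\mathrm{Re}(\mathcal L_\ell\,\xi^{\otimes\ell})$ over group $L+1$.

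**Proposition 3.2 (Moment error).** *For $1\le\ell\le L$,*

$$
\mathbb E\,\|\mathrm{Sym}\,\hat M_\ell-M_\ell\|^2\le C^\ell\,\ell!\,\tau .
$$

### 3.3 Algorithm and Theoretical Results

> **Algorithm 2: Density estimation**
>
> **Input:** samples $X_1,\dots,X_n$, the order $k$ and the radius $R$.
>
> 1. Form the compensated samples and compute $V_1,\dots,V_L$.
> 2. Compute $\hat M_1,\dots,\hat M_L$ and define $F(z)=1+\sum_{\ell=1}^L\langle\hat M_\ell,z^{\otimes\ell}\rangle/\ell!$.
> 3. Draw $z_1,\dots,z_n\sim\Phi$. Let $\hat f(x)$ be $\frac1n\sum_s\mathrm{Re}\,F(x+\iota z_s)$, clipped to $[0,n]$.
>
> **Output:** the sampler that draws $x\sim\Phi$ and accepts it with probability $\hat f(x)/n$. After $n^2$ rejections, it returns a fresh draw from $\Phi$.

**Computational complexity.** Store an orthonormal basis of $V_j$ in the coordinates of $W_j$. For $j\ge2$, the coordinates of the projection of $z^{\otimes j}$ onto $W_j$ are the Kronecker product of those of $\Pi_{j-1}z^{\otimes(j-1)}$ and $\Pi_1z$. Hence all $\Pi_jz^{\otimes j}$ and $\Delta_jz^{\otimes j}$ can be computed recursively in dimension at most $\max\{d,kr\}$.

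Each $\hat M_\ell$ is stored as $\ell+1$ matrices, one for each term of (6). One evaluation of $F$ then costs $O(L^2(kd+k^2r))$ operations. The estimator and its sampler therefore run in time $\mathrm{poly}(n,d,k)$, with an absolute exponent.

**Theorem 3.3 (Polynomial-time upper bound).** *For all $k,d\ge1$, $n\ge16$ and $P\in\mathcal P_{k,d}$, Algorithm 2 satisfies*

$$
\mathbb E\,H^2(\hat P,P)\le\exp\Big(\frac{C\log n}{\log\log n}\Big)\cdot\frac{kd+k^2\min\{k,d\}}{n}.
$$

Combining Proposition 2.1 with Theorems 2.3 and 3.3 gives the threshold.

**Corollary 3.4.** *Fix rationals $a\ge1$ and $b>\max\{21,a+2\}$. Let $d=\lceil k^a\rceil$ and $n=\lceil k^b\rceil$, with $k\to\infty$.*

1. *The minimax value of $n\mathcal R_n^2$ is $k^{1+a+o(1)}$.*
2. *Algorithm 2 achieves $n\mathcal R_n^2\le k^{\max\{1+a,\,3\}+o(1)}$.*
3. *Under Assumption 2.2, no polynomial-time estimator achieves a smaller exponent than $\max\{1+a,3\}$.*

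*Thus, under Assumption 2.2, the minimax exponent is attainable in polynomial time if and only if $a\ge2$.*

**Remark.** Our bounds match in their polynomial exponents, not in their subpolynomial factors, and our estimator is improper. We have not optimized the condition $n\ge k^{21}$. For $d<k$, Theorem 3.3 gives squared error $n^{o(1)}k^2d/n$, and we do not know whether this is optimal for efficient estimators.

## Appendix A. Proofs of Propositions and Theorems

### A.1 Proof of Proposition 2.1

**Step 1 (Upper bound).** Discretize the means at scale $1/n$ and the weights at scale $1/(nk)$. This gives an $O(1/n)$-cover of $\mathcal P_{k,d}$ in total variation whose cardinality $N$ satisfies $\log N\le Ckd\log n$. The minimum distance estimate over this cover has risk $O(\sqrt{\log N/n}+1/n)$ [8, Chapter 7].

**Step 2 (A packing).** Let $s=\lfloor k/2\rfloor$ and $J=s(d-s)\ge sd/2$. Choose $v_1,\dots,v_s$ supported on the last $d-s$ coordinates, with entries $\pm(d-s)^{-1/2}$. For uniformly random signs,

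$$
\mathbb E\sum_{i,l}\langle v_i,v_l\rangle^2=s+\frac{s(s-1)}{d-s}\le2s .
$$

So this sum is at most $4s$ for at least half of the $2^J$ sign patterns. A Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all patterns. Greedy selection therefore gives at least $e^{J/8}/2$ patterns with sum at most $4s$ and pairwise distances at least $J/4$.

Let $P_v$ be the uniform mixture with means $\pm\sigma(e_i+v_i)/\sqrt2$, where $\sigma^4=c_0s^2d/n$ and $c_0\le1$ is a small constant. These means have norm $\sigma\le1$. Since $\cosh x-1\le x^2$ on $[-1,1]$,

$$
\chi^2(P_v\|\Phi)=\frac1{s^2}\sum_{i,l}\Big[\cosh\frac{\sigma^2(\mathbf 1\{i=l\}+\langle v_i,v_l\rangle)}2-1\Big]\le\frac{4\sigma^4}s .
$$

Hence $\mathrm{KL}(P_v^{\otimes n}\|\Phi^{\otimes n})\le8c_0J$. For small $c_0$ and large $k$, Fano's inequality shows that no procedure identifies a uniformly chosen selected pattern with probability above $1/2$.

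**Step 3 (Separation).** An off-diagonal block of $M_2$ equals $\frac{\sigma^2}{2s}\sum_ie_iv_i^{\mathrm T}$. Two selected mixtures $P,P'$ therefore satisfy $\|M_2-M_2'\|\ge\sigma^2/(2\sqrt s)\ge c\sqrt{kd/n}$.

Let $g=\langle M_2-M_2',\mathrm{He}_2\rangle/\|M_2-M_2'\|$ and $q=\lceil\log n\rceil$. By Jensen's inequality and Lemma B.2, $g$ has $L^{2q}$ norm at most $Cq$ under both $P$ and $P'$. Hölder's inequality gives

$$
\|M_2-M_2'\|=\int g\,d(P-P')\le Cq\,\mathrm{TV}(P,P')^{1-1/(2q)}\le C\log n\,\big(\mathrm{TV}(P,P')+1/n\big).
$$

Thus $\mathrm{TV}(P,P')\ge c\sqrt{kd/n}/\log n$. Together with Step 2, this proves the lower bound. ∎

### A.2 Proof of Lemma 2.4

**Step 1 (The truncated statistic).** We have

$$
\mathrm{He}_4(x)=x^{\otimes4}-6\,\mathrm{Sym}(x\otimes x\otimes I)+3\,\mathrm{Sym}(I\otimes I).
$$

For $\|x\|^2\le4m$ its norm is at most $43m^2$, so $\|\psi\|\le K$. Since $\Phi(\|x\|^2>4m)\le e^{-cm}$, the Cauchy–Schwarz inequality gives

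$$
\|\mathbb E_\Phi\psi\|+\|\mathbb E_\Phi\psi\psi^{\mathrm T}-I_{\mathcal S}\|+\mathbb E_\Phi\|h-\psi\|^2\le e^{-\Omega(m)} . \tag{7}
$$

This is smaller than every fixed power of $1/n$. Moreover $|\langle\theta,\psi\rangle|\le K^2/\sqrt n=o(1)$. Expanding the exponential and its normalizing constant yields, uniformly in $x$,

$$
\frac{dQ_\theta}{d\Phi}(x)=1+\langle\theta,\psi(x)\rangle+O(K^4/n). \tag{8}
$$

**Step 2 (The map).** Put $\vartheta=\sqrt n\,\theta$, $G_t=\mathcal N(t\vartheta,tI_{\mathcal S})$ and $t_j=2-j/n$. The input $W_0$ has law $G_{t_0}$. For $j=1,\dots,n$, draw $x_j$ from the law proportional to

$$
\exp\Big(-\frac{\|W_{j-1}-\psi(x)/\sqrt n\|^2}{2t_j}\Big)\,\Phi(dx), \tag{9}
$$

and set $W_j=W_{j-1}-\psi(x_j)/\sqrt n$. The output is $(x_1,\dots,x_n)$.

To analyze one step, write $t=t_j$ and let $X\sim Q_\theta$ and $U\sim G_t$ be independent. The pair $(X,\,U+\psi(X)/\sqrt n)$ has density at $(x,W)$, relative to $\Phi\otimes\text{Lebesgue}$, proportional to

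$$
\exp\Big(\frac{\langle\vartheta,\psi(x)\rangle}{\sqrt n}-\frac{\|W-\psi(x)/\sqrt n-t\vartheta\|^2}{2t}\Big).
$$

The terms containing both $\vartheta$ and $\psi(x)$ cancel, so the conditional law of $X$ given $W$ is (9). Consequently, if $W_{j-1}$ has the law of $U+\psi(X)/\sqrt n$, then $(x_j,W_j)$ has exactly the law $Q_\theta\otimes G_{t_j}$.

**Step 3 (Error in one step).** Let $A=\psi(X)/\sqrt n$, and let $A'\sim\mathcal N(\vartheta/n,I_{\mathcal S}/n)$ be independent of $U$. Then $U+A'\sim G_{t_{j-1}}$. From (7), (8) and $\dim\mathcal S\le m^4\le K^2$,

$$
\|\mathbb EA-\mathbb EA'\|+\|\mathbb EAA^{\mathrm T}-\mathbb EA'A'^{\mathrm T}\|+\mathbb E\|A\|^3+\mathbb E\|A'\|^3=O(K^5n^{-3/2}).
$$

For measurable $g$ with $|g|\le1$, the $p$-th derivative of $a\mapsto\mathbb Eg(U+a)$ is

$$
t^{-p/2}\,\mathbb E\big[g(t\vartheta+a+\sqrt tZ)\,\mathrm{He}_p(Z)\big],
$$

where $Z$ is standard Gaussian in $\mathcal S$. Since $t\ge1$, Lemma B.1 bounds its norm by $\sqrt{p!}$. A Taylor expansion to second order, with third-order remainder, shows that the laws of $U+A$ and $U+A'$ are within $O(K^5n^{-3/2})$ in total variation.

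**Step 4 (Implementation).** The weight in (9) is proportional to

$$
\exp\Big(\frac{\langle W_{j-1},\psi(x)\rangle}{t_j\sqrt n}-\frac{\|\psi(x)\|^2}{2t_jn}\Big),
$$

which lies in $[e^{-1},e]$ when $\|W_{j-1}\|\le5K$. In that case we use rejection sampling from $\Phi$, with at most $n$ trials. If $\|W_{j-1}\|>5K$ or all trials fail, we set $x_j=0$. For $W_{j-1}\sim G_{t_{j-1}}$, these exceptions have probability $e^{-\Omega(m)}$.

Step $j$ therefore maps $Q_\theta^{\otimes(j-1)}\otimes G_{t_{j-1}}$ to within $O(K^5n^{-3/2})$ of $Q_\theta^{\otimes j}\otimes G_{t_j}$. Markov kernels do not increase total variation, so the $n$ errors add up to $O(K^5/\sqrt n)$. ∎

### A.3 Proof of Lemma 2.5

The definitions give $\omega\rho^4=O(m/\sqrt n)$ and $\rho^6=O(m^4/\sqrt n)=O(m^{-13/2})$. Thus $m^2\rho^2=o(1)$ and $m\omega=o(1)$. Also $\|a_j\|^2\le2m^2\omega\rho^2=o(1)$, so all means have norm $o(1)$. Since $\omega=\rho^2/m^3$,

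$$
m\omega\rho^6+(2m^2\omega\rho^2)^2=5m\rho^2\cdot\omega\rho^4=O(m^2\rho^2/\sqrt n)=o(n^{-1/2}). \tag{10}
$$

For a single mean $a$ with $\|a\|\le1$, the terms of degree at least $p\ge2$ in (5) have total $\|\cdot\|_\Phi$-norm at most $\|a\|^p$. Apply this with $p=6$ to the means $\pm\rho u_i$, and with $p=4$ to the means $\pm a_j$ and those of $P_0$. Odd degrees vanish by symmetry. By (10), up to errors of $\|\cdot\|_\Phi$-norm $o(n^{-1/2})$,

$$
\frac{dP_u}{d\Phi}=1+\frac{m\omega\rho^2}{2}(\|x\|^2-m)+\frac12\langle\theta,h\rangle,\qquad
\frac{dP_0}{d\Phi}=1+m\omega\rho^2(\|x\|^2-m).
$$

We have $\|\theta\|\le\lambda m/(2\sqrt n)\le K/\sqrt n$ and $K^4/n=o(n^{-1/2})$. So (7) and (8) give $dQ_\theta/d\Phi=1+\langle\theta,h\rangle$ to the same accuracy.

The densities of $P_u$ and $\frac12Q_\theta+\frac12P_0$ relative to $\Phi$ thus differ by $o(n^{-1/2})$ in $\|\cdot\|_\Phi$. The first density is an average of functions $e^{-\|a\|^2/2}\cosh\langle a,x\rangle$, so it is at least $e^{-1/2}$. The inequality $(\sqrt p-\sqrt q)^2\le(p-q)^2/p$ proves the Hellinger bound.

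Finally, $\mathbb E_{P_u}h=M_4/\sqrt{24}$ and $\|M_4-\omega\rho^4T\|\le\max_j\|a_j\|^4$. The second claim follows from (10). ∎

### A.4 Proof of Lemma 2.6

**Step 1 (A moment constraint).** Let $\mathbf p(x)$ list the $\Phi$-orthonormal Hermite polynomials of degree at most $4t$. We have $\|dP/d\Phi\|_\Phi\le e^{1/2}$. By Cauchy–Schwarz and hypercontractivity,

$$
\mathbb E_P\,\mathbf p\mathbf p^{\mathrm T}\preceq A_tI,\qquad A_t=2\cdot3^{4t},
$$

and the entries of $\mathbf p\mathbf p^{\mathrm T}$ and $h$ have variance $O_t(1)$ under $P$.

Draw $x_1,\dots,x_N$ from $\hat P$, where $N=\lceil m^{C_t}/\varepsilon^2\rceil$. For the analysis, couple these with independent $x_s'\sim P$ so that $\mathbb P(x_s\ne x_s')\le\varepsilon$. For large $C_t$, Chebyshev's inequality shows that with probability $1-O(1/m)$, at most $2\varepsilon N$ pairs differ and

$$
\frac1N\sum_s\mathbf p(x_s')\mathbf p(x_s')^{\mathrm T}\preceq2A_tI,\qquad
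\Big\|\frac1N\sum_sh(x_s')-\mathbb E_Ph\Big\|\le\varepsilon .
$$

We work on this event.

**Step 2 (Reweighting).** Find $\alpha\in[0,1]^N$ such that

$$
\sum_s\alpha_s\ge(1-3\varepsilon)N,\qquad \frac1N\sum_s\alpha_s\mathbf p(x_s)\mathbf p(x_s)^{\mathrm T}\preceq3A_tI,
$$

and $\alpha_s=0$ whenever $\|\mathbf p(x_s)\|^2>2A_tN$. The choice $\alpha_s=\mathbf 1\{x_s=x_s'\}$ is feasible, with slack in both displayed constraints. The data of this semidefinite program are polynomially bounded, so a solution can be found in polynomial time. Output $\hat h=N^{-1}\sum_s\alpha_sh(x_s)$.

**Step 3 (Error).** Let $\pi=N^{-1}\sum_s\alpha_s\delta_{x_s}$ and $\pi'=N^{-1}\sum_s\delta_{x_s'}$. The measure $|\pi-\pi'|$ has mass at most $7\varepsilon$. For a unit $v\in\mathcal S$, the polynomial $\langle v,h\rangle^t$ has degree at most $4t$, and its $\|\cdot\|_\Phi$-norm is $O_t(1)$ by hypercontractivity. The two matrix inequalities give $\int\langle v,h\rangle^{2t}d(\pi+\pi')=O_t(1)$. By Hölder's inequality,

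$$
\Big|\int\langle v,h\rangle\,d(\pi-\pi')\Big|\le C_t\,\varepsilon^{1-1/(2t)} .
$$

Take the supremum over $v$ and add the sampling error $\varepsilon$. ∎

### A.5 Proof of Theorem 2.3

Suppose that a polynomial-time estimator satisfies (2). Run Algorithm 1 with

$$
k=4m,\qquad \lambda=m^{1-\delta/8},\qquad \varepsilon=\frac{m^{3/2-\delta/2}}{\sqrt n},
$$

and a constant $t$ such that $n^{1/(4t)}\le m^{\delta/8}$ for large $m$. Such a $t$ exists because $n$ is polynomially bounded. The algorithm runs in polynomial time.

The noises $\mathrm{Sym}\,Z+Z'$ and $\mathrm{Sym}\,Z-Z'$ are independent, each with law $\mathcal N(0,2I_{\mathcal S})$. Hence the noise in $Y'$ is independent of $\hat T$ and all the spikes jointly.

**Step 1 (The null).** Under $\mathsf H_0$, conditionally on $\hat T\ne0$, the statistic $\langle Y',\hat T\rangle/\|\hat T\|$ has law $\mathcal N(0,2)$. If $\hat T=0$, the output is $\mathsf H_0$. Since $\lambda/\sqrt m\to\infty$, the error probability tends to zero.

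**Step 2 (Estimating the sum of the spikes).** Under $\mathsf H_1$, put $u_1=u$ and condition on $u_1,\dots,u_m$. Then $W\sim\mathcal N(2\sqrt n\,\theta,2I_{\mathcal S})$, with $\theta$ as in (3). By Lemmas 2.4 and 2.5 and the subadditivity of $H^2$ over products, the points formed in line 3 are within $o(1)$ of $P_u^{\otimes n}$ in total variation.

After padding, $P_u$ belongs to $\mathcal P_{k,d}$. By (2) and Markov's inequality, the first $m$ coordinates of the returned sampler are within $\varepsilon$ of $P_u$ with probability $1-o(1)$. Since $\varepsilon\ge n^{-1/2}$, Lemmas 2.5 and 2.6 give, with probability $1-o(1)$,

$$
\|\hat T-T\|\le\frac{4\sqrt n}{\lambda}\Big(C_t\,\varepsilon\,n^{1/(4t)}+o(n^{-1/2})\Big)=O(m^{1/2-\delta/4}).
$$

**Step 3 (Exchangeability).** We now average over the spikes. For $i\ne l$ we have $\mathbb E\langle u_i,u_l\rangle^8\le105m^{-4}$. The off-diagonal part of the Gram matrix of the tensors $u_i^{\otimes4}$ therefore has expected squared norm $O(m^{-2})$.

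Let $\mathcal E$ be the event that this Gram matrix has operator norm at most $2$ and that $\|\hat T-T\|\le m^{1/2-\delta/5}$. Then $\mathbb P(\mathcal E)\to1$, and on $\mathcal E$,

$$
\sum_{i=1}^m\langle\hat T-T,u_i^{\otimes4}\rangle^2\le2m^{1-2\delta/5}.
$$

The $u_i$ are i.i.d., and the conditional law of $\hat T$ depends on them only through $T$. The event $\mathcal E$ is invariant under permuting them. Hence

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\langle\hat T-T,u_1^{\otimes4}\rangle^2\big]\le2m^{-2\delta/5}=o(1).
$$

**Step 4 (The alternative).** We have $\langle T,u_1^{\otimes4}\rangle=\sum_i\langle u_i,u_1\rangle^4\ge1$, and $\|T\|\le\sqrt{2m}$ on $\mathcal E$. So with probability $1-o(1)$,

$$
\langle\hat T,u_1^{\otimes4}\rangle\ge\tfrac12,\qquad \|\hat T\|\le2\sqrt m .
$$

Conditionally on such $\hat T$ and $u_1$, the statistic $\langle Y',\hat T\rangle/\|\hat T\|$ is Gaussian with variance $2$ and mean at least $\lambda/(4\sqrt m)$. It exceeds $\lambda/(8\sqrt m)$ with probability $1-o(1)$.

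Both error probabilities tend to zero, which contradicts Assumption 2.2 with $\gamma=\delta/8$. ∎

### A.6 Proof of Proposition 3.1

Condition on the groups before $j$. Let $D=\dim W_j$, so that $D=d$ for $j=1$ and $D\le kr$ for $j\ge2$. By Lemma B.2,

$$
A_j:=\mathbb E\,yy^{\mathrm T}=\sum_iw_i\,y_iy_i^{\mathrm T},
$$

where $y_i$ is the projection of $\mu_i^{\otimes j}$ onto $W_j$. Put $\eta=\|\hat A_j-A_j\|_{\rm op}$.

**Step 1 (Perturbation without an eigengap).** If $D\le k$, then $\Delta_j=0$ and there is nothing to prove. Otherwise, Weyl's inequality shows that the $(k+1)$-st largest eigenvalue of $\hat A_j$ is at most $\eta$. Hence

$$
0\preceq\Delta_jA_j\Delta_j\preceq2\eta\,\Delta_j .
$$

The middle matrix equals $\sum_iw_ib_{i,j}b_{i,j}^{\mathrm T}$ and has rank at most $k$. Its squared norm is therefore at most $4k\eta^2$.

**Step 2 (Concentration).** Taking real parts does not increase the operator norm. We may thus apply Lemma B.3 to the $n_0$ independent copies of $(yy^{\mathrm T}-A_j)/n_0$. Let $B=2+R^2$. For a complex unit vector $v$, Cauchy–Schwarz and Lemma B.2 give

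$$
\mathbb E\big[\|y\|^2|v^*y|^2\big]\le D\,(2j)!\,B^{2j}.
$$

So the variance parameter in Lemma B.3 satisfies $\sigma^2\le C^j(j!)^2D/n_0$.

For an integer $q\ge1$, Lemma B.2 also gives $\mathbb E\|y\|^{4q}\le D^{2q}(2qj)!\,B^{2qj}$. We bound the maximum by the $\ell_q$ norm, and use $\|A_j\|_{\rm op}\le\mathbb E\|y\|^2$ and $(2qj)!\le(2q)^{2qj}(j!)^{2q}$. This yields

$$
\kappa^2\le4\,n_0^{1/q-2}D^2\,(2qB)^{2j}(j!)^2 .
$$

For $j\ge2$, take $q=3$ and use $n_0\ge k^2r\ge D^{3/2}$. For $j=1$, take $q=\lceil\log n\rceil$ and use $n_0\ge D$. In both cases $\kappa^2\le C^j(j!)^2D\log^2n/n_0$. Since $D\le n$, Lemma B.3 gives

$$
\mathbb E\,\eta^2\le C^j(j!)^2\,\frac{D\log^4n}{n_0}.
$$

Combining this with Step 1 and $kD\le kd+k^2r$ proves the claim. ∎

### A.7 Proof of Proposition 3.2

**Step 1 (A seminorm for residuals).** For a family $a=(a_i)_{i\le k}$ of real tensors, let $[a]$ be the Schatten 4-norm of the matrix with columns $\sqrt{w_i}\,a_i$. Thus

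$$
[a]^4=\Big\|\sum_iw_ia_ia_i^{\mathrm T}\Big\|^2=\sum_{i,l}w_iw_l\langle a_i,a_l\rangle^2 .
$$

It satisfies the triangle inequality, and

$$
\Big\|\sum_iw_i\,a_i\otimes a_i'\Big\|\le[a]\,[a'],\qquad [a\otimes a']\le[a]\,\max_i\|a_i'\| . \tag{11}
$$

The first bound is Hölder's inequality for Schatten norms. The second follows from the formula for $[a]^4$.

**Step 2 (Telescoping).** We suppress the component index $i$. Put

$$
\nu=\Pi_1\mu,\qquad v_j=\Pi_j\mu^{\otimes j},\qquad g_j=\nu^{\otimes j}-v_j .
$$

Then $\mu=\nu+b_1$ and $g_0=g_1=0$. For $j\ge2$, the projection of $\mu^{\otimes j}$ onto $W_j$ is $v_{j-1}\otimes\nu=v_j+b_j$. By induction,

$$
g_\ell=\sum_{j=2}^\ell b_j\otimes\nu^{\otimes(\ell-j)} . \tag{12}
$$

By (11), $[g_\ell]\le\sum_{j=2}^\ell R^{\ell-j}[b_j]$. Proposition 3.1 and Minkowski's inequality then give, for $1\le j\le L$,

$$
(\mathbb E[b_j]^4)^{1/4}+(\mathbb E[g_j]^4)^{1/4}\le C^j\sqrt{j!}\;\tau^{1/4}. \tag{13}
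$$

**Step 3 (Bias).** By (6),

$$
\mathcal L_\ell\,\mu^{\otimes\ell}=v_\ell+\ell\,b_1\otimes v_{\ell-1}+\sum_{j=2}^\ell b_j\otimes v_{\ell-j}.
$$

Expand $(\nu+b_1)^{\otimes\ell}$ by the binomial formula, subtract this expression, and use (12). The symmetrization of $\mu^{\otimes\ell}-\mathcal L_\ell\mu^{\otimes\ell}$ equals the symmetrization of

$$
\sum_{j=2}^\ell b_j\otimes g_{\ell-j}+\ell\,b_1\otimes g_{\ell-1}+\sum_{p=2}^\ell\binom\ell p\,b_1^{\otimes p}\otimes\nu^{\otimes(\ell-p)} .
$$

Every term contains at least two residual factors. We sum with the weights $w_i$, and use (11) and $\|b_1\|,\|\nu\|\le R$, to get

$$
\|M_\ell-\mathrm{Sym}\,\mathcal L_\ell M_\ell\|\le\sum_{j=2}^\ell[b_j][g_{\ell-j}]+\ell\,[b_1][g_{\ell-1}]+(2R)^\ell[b_1]^2 .
$$

By Cauchy–Schwarz, (13) and $j!\,(\ell-j)!\le\ell!$, the second moment of the right-hand side is at most $C^\ell\ell!\,\tau$.

**Step 4 (Variance).** The ranks of the projectors in (6) give

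$$
\|\mathcal L_\ell\|\le\sqrt k+\ell\sqrt{kd}+\ell\sqrt{k^2r}.
$$

Group $L+1$ is independent of $\mathcal L_\ell$. Applying Lemma B.2 to each row of $\mathcal L_\ell$, conditionally on the earlier groups, gives

$$
\mathbb E\,\|\hat M_\ell-\mathcal L_\ell M_\ell\|^2\le\frac{\ell!\,(2+R^2)^\ell\;\mathbb E\|\mathcal L_\ell\|^2}{n_0}\le C^\ell\ell!\,\tau .
$$

Since $\mathrm{Sym}$ is a contraction, Steps 3 and 4 prove the claim. ∎

### A.8 Proof of Theorem 3.3

If $n_0<kd+k^2r$, the stated bound exceeds $2$ for a suitable $C$, so it holds for any output. We assume the contrary.

**Step 1 (The Hermite series).** Let

$$
\bar f(x)=\mathbb E_ZF(x+\iota Z)=1+\sum_{\ell=1}^L\frac{\langle\hat M_\ell,\mathrm{He}_\ell(x)\rangle}{\ell!}.
$$

By (5), Lemma B.1, Proposition 3.2 and the choice of $L$,

$$
\mathbb E\|\bar f-f\|_\Phi^2=\sum_{\ell=1}^L\frac{\mathbb E\|\mathrm{Sym}\,\hat M_\ell-M_\ell\|^2}{\ell!}+\sum_{\ell>L}\frac{\|M_\ell\|^2}{\ell!}\le C^L\tau .
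$$

**Step 2 (Averaging and clipping).** For fixed $F$ and independent $X,Z\sim\Phi$, Lemma B.1 gives

$$
\mathbb E|F(X+\iota Z)|^2=1+\sum_{\ell=1}^L\frac{2^\ell\|\mathrm{Sym}\,\hat M_\ell\|^2}{\ell!}\le2^L\|\bar f\|_\Phi^2 .
$$

Averaging over $z_1,\dots,z_n$ therefore adds expected squared error at most $2^L\,\mathbb E\|\bar f\|_\Phi^2/n$. This is at most $C^L\tau$, by Step 1 and $\|f\|_\Phi^2\le e^{R^2}$.

Clipping increases the pointwise error by at most $(f-n)_+$, and $\|(f-n)_+\|_\Phi^2\le\mathbb E_\Phi f^4/n^2\le e^{6R^2}/n^2$. Consequently,

$$
\mathbb E\|\hat f-f\|_\Phi^2\le C^L\tau . \tag{14}
$$

**Step 3 (Passing to square roots).** Jensen's inequality gives $f(x)\ge\exp(\langle M_1,x\rangle-R^2/2)$. The set where $\langle M_1,x\rangle\ge-R\sqrt{2\log n}$ has $\Phi$-measure at least $1-1/n$. On this set we bound $(\hat f^{1/2}-f^{1/2})^2$ by $(\hat f-f)^2/f$. Elsewhere we bound it by $|\hat f-f|$ and apply Cauchy–Schwarz. This gives

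$$
\beta^2:=\|\hat f^{1/2}-f^{1/2}\|_\Phi^2\le e^{R\sqrt{2\log n}+R^2/2}\,\|\hat f-f\|_\Phi^2+n^{-1/2}\|\hat f-f\|_\Phi . \tag{15}
$$

**Step 4 (The sampler).** Let $S=\int\hat f\,d\Phi$, so that $|\sqrt S-1|\le\beta$.

If $S\ge1/4$, the law with density $\hat f/S$ relative to $\Phi$ is within Hellinger distance $2\beta$ of $P$. The sampler produces this law, except with probability $(1-S/n)^{n^2}\le e^{-n/4}$.

If $S<1/4$, then $\beta\ge1/2$, and so $H^2(\hat P,P)\le2\le8\beta^2$.

In both cases $H^2(\hat P,P)\le8\beta^2+4e^{-n/4}$. Taking expectations and using (14) and (15), we obtain

$$
\mathbb E\,H^2(\hat P,P)\le e^{C\sqrt{\log n}}\,C^L\,\tau .
$$

The theorem follows from $L\le C\log n/\log\log n$ and the definition of $\tau$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Standard Gaussian facts; see [17]).**

1. *For real tensors $v$, the polynomials $\langle v,\mathrm{He}_\ell\rangle$ of different degrees are orthogonal in $L^2(\Phi)$, and $\|\langle v,\mathrm{He}_\ell\rangle\|_\Phi^2=\ell!\,\|\mathrm{Sym}\,v\|^2$. The expansion (5) holds in $L^2(\Phi)$.*
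2. *A polynomial $g$ of degree at most $\ell$ satisfies $\|g\|_{L^p(\Phi)}\le(p-1)^{\ell/2}\|g\|_\Phi$ for $p\ge2$.*
3. *Let $\zeta=Z+\iota Z'$ with independent $Z,Z'\sim\Phi$. For complex tensors $v$, the variables $\langle v,\zeta^{\otimes\ell}\rangle$ of different degrees are orthogonal, and $\mathbb E|\langle v,\zeta^{\otimes\ell}\rangle|^2=2^\ell\ell!\,\|\mathrm{Sym}\,v\|^2$.*

**Lemma B.2.** *Let $\xi=X+\iota Z$, where $X\sim P\in\mathcal P_{k,d}$ and $Z\sim\Phi$ are independent. Then $\mathbb E\,\xi^{\otimes\ell}=\mathbb E\,\mathrm{He}_\ell(X)=M_\ell$. For every complex unit tensor $v$ of order $\ell$ and every integer $q\ge1$,*

$$
\mathbb E|\langle v,\xi^{\otimes\ell}\rangle|^{2q}\le(q\ell)!\,(2+R^2)^{q\ell}.
$$

*Proof.* Replacing $v$ by $v^{\otimes q}$ reduces the bound to the case $q=1$. We may also take $v$ symmetric, with $\|v\|\le1$. Conditionally on the component, $\xi=\mu+\zeta$, and

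$$
\langle v,\xi^{\otimes\ell}\rangle=\sum_{p=0}^\ell\binom\ell p\langle v,\mu^{\otimes(\ell-p)}\otimes\zeta^{\otimes p}\rangle .
$$

By Lemma B.1 the summands are orthogonal, and only the one with $p=0$ has nonzero mean. This proves the identity. The second moment is at most

$$
\sum_{p=0}^\ell\binom\ell p^2\,2^p\,p!\,R^{2(\ell-p)}\le\ell!\sum_{p=0}^\ell\binom\ell p2^pR^{2(\ell-p)}=\ell!\,(2+R^2)^\ell .\qquad∎
$$

**Lemma B.3 (Theorem I in [23]).** *Let $S_1,\dots,S_N$ be independent centered complex $D\times D$ random matrices. Put*

$$
\sigma^2=\max\Big\{\Big\|\sum_s\mathbb ES_sS_s^*\Big\|_{\rm op},\ \Big\|\sum_s\mathbb ES_s^*S_s\Big\|_{\rm op}\Big\},\qquad \kappa^2=\mathbb E\max_s\|S_s\|_{\rm op}^2 .
$$

*Then, for an absolute constant $C$,*

$$
\mathbb E\Big\|\sum_sS_s\Big\|_{\rm op}^2\le C\big(\sigma^2\log(2D)+\kappa^2\log^2(2D)\big).
$$
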